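# A 6/11-Competitive Algorithm for AdWords with Arbitrary Bids

Claude

*Autonomous unpublished manuscript*

**Abstract**

*How much revenue can a search engine guarantee when a single bid may consume most of an advertiser's budget? We give a randomized online algorithm that is 6/11 > 0.545 competitive for the AdWords problem with arbitrary bids, against an oblivious adversary, in the standard model where payments are capped by the remaining budget. The best previous ratio was 0.530. The algorithm rounds a fractional allocation by passing each query through a cascade of pivotal samplers.*

## 1 Introduction

In the AdWords problem, advertisers with limited budgets bid on queries. Each query must be awarded as it arrives, and the goal is to maximize revenue. Mehta, Saberi, Vazirani and Vazirani [13] showed that a suitable tradeoff between the bid and the unspent budget achieves the optimal competitive ratio $1-1/e$, provided that bids are small compared to budgets. They asked what happens without this assumption.

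Large bids change the problem. An advertiser who wins one query too many can waste much of its value, so the random decisions affecting an advertiser must be coordinated. In this paper we give a new way of coordinating them, which treats bids of all sizes alike.

### 1.1 Previous work

With arbitrary bids, the greedy algorithm is $1/2$-competitive [12], and no deterministic algorithm does better. Randomization achieves $1-1/e$ for bipartite matching [11], and more generally when each advertiser has a single nonzero bid value [2].

Huang, Zhang and Zhang [10] were the first to beat $1/2$ for arbitrary bids. They obtained $0.5016$ by extending the online correlated selection of [7]. Chen, Huang and Sun [5] improved this to $0.504$. The best previous ratio is $0.530$, due to Huang, Patton, Yang and Zhao [9], who correlate the decisions on bids of at least half the budget and round the others independently. Panigrahi and Zhang [15] proved that the optimal ratio is strictly below $1-1/e$.

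The work closest to ours in technique is that of Farhadi and Hajiaghayi [8]. They give a computer-assisted proof of the ratio $0.6$ for a different problem, edge-weighted matching with free disposal.

### 1.2 Our results

We give a randomized algorithm with competitive ratio

$$6/11=0.5454\ldots$$

for arbitrary bids and budgets, against an oblivious adversary (Theorem 8). The guarantee holds even against the best fractional allocation. The algorithm has two parts.

**Algorithm 1 (rounding):** Given a fractional split of the query, choose one bidder as a fallback. Offer the query to the others in a random order that is fixed in advance. Each decides whether to accept by using a private sampler.

**Algorithm 2 (splitting):** Split the query among the bidders who maximize the product of their bid and a tradeoff value $\psi$. This value depends on the sequence of shares that the bidder has received.

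The numerical part of the proof consists of ten values of one elementary function and a few constants.

### 1.3 The Technique

Suppose a bidder receives fractional shares worth a fraction $m$ of its budget. Independent rounding may leave an expected fraction $e^{-m}$ unspent. A weighted form of *pivotal sampling* [6, 17] leaves at most $(1-m/2)^2$, whatever the bids are. However, the samplers of different bidders may claim the same query.

We therefore place the samplers in series, so that each sees only the queries declined by those before it. The decisions of a sampler are negatively dependent. We show that they are no worse for any other bidder than independent coin flips, so the only extra loss comes from the variance in the offers that a bidder receives. This variance is large near the end of the series. Choosing the fallback with probability proportional to its share gives a bound on the variance that does not depend on the competitors' shares. Finally, we derive the tradeoff function from the rounding guarantee.

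Several ingredients come from earlier work.

- A permanent random order, in which a bidder accepts with probability equal to its share divided by the remaining share, is used in [8]. There the decisions are made by conditional quantiles.
- Replacing negatively dependent competitors by independent ones is central to [9], which builds on [16].
- Naor, Srinivasan and Wajc [14] showed that unweighted pivotal sampling can be run online.
- The convexity argument in Lemma 1 is that of pipage rounding [1, 4].
- The final accounting is the usual primal-dual one [3, 7].

Our contribution is the cascade of weighted samplers with a fallback, together with its analysis.

## 2 Problem Definition

There are $N$ bidders, and bidder $i$ has budget $b_i>0$. Queries $j=1,\dots,M$ arrive online. When query $j$ arrives, the bids $c_{ij}\ge0$ are revealed, and the query is irrevocably awarded to at most one bidder. The winner pays the smaller of its bid and its remaining budget. Thus a bidder who wins the set $S$ pays $\min\{b_i,\sum_{j\in S}c_{ij}\}$. We may assume $c_{ij}\le b_i$, and we write $r_{ij}=c_{ij}/b_i\in[0,1]$.

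The input is fixed before the algorithm makes its random choices. An algorithm is $\gamma$-competitive if its revenue ALG satisfies $\mathbf E[\mathrm{ALG}]\ge\gamma\cdot\mathrm{OPT}$ on every input, where OPT is the best offline revenue.

We write $x_+=\max\{x,0\}$ and

$$\varphi(m)=\big((1-m/2)_+\big)^2 .$$

A function on $\{0,1\}^M$ is *supermodular* if its second differences in every two distinct coordinates are nonnegative. We use three elementary facts.

- A convex function of a linear form whose coefficients all have the same sign is supermodular.
- A product of nonnegative, nonincreasing, supermodular functions is supermodular.
- Supermodularity is preserved by substituting $\sigma_j(1-T_j)$ for every variable $T_j$, where the $\sigma_j\in\{0,1\}$ are constants.

## 3 A Sampler for a Single Bidder

The sampler receives pairs $(r_j,p_j)\in[0,1]^2$ one at a time, with $r_j>0$ whenever $p_j>0$. It answers each with a bit $T_j$. In this section the input sequence is fixed.

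We first define random vectors $x^{(j)}\in[0,1]^j$, each with at most one fractional coordinate.

**Pivotal step.** Append $p_j$ to $x^{(j-1)}$. If there are now two fractional coordinates $a<j$, consider the segment of $[0,1]^2$ through $(x_a,x_j)$ on which $r_ax_a+r_jx_j$ is constant. Move to one of its two endpoints, with probabilities that preserve the mean. Call the result $x^{(j)}$.

To *round* a vector is to replace its coordinates by independent bits with those means. We want $(T_1,\dots,T_j)$ to be distributed as a rounding of $x^{(j)}$ for every $j$.

This can be done online. Among the first $j-1$ coordinates, the step changes only $x_a$, and it preserves its mean. Hence, given $x^{(j-1)}$, the first $j-1$ bits of a rounding of $x^{(j)}$ are distributed as a rounding of $x^{(j-1)}$. The sampler can therefore draw $(x^{(j)},T_j)$ from its conditional distribution given $x^{(j-1)}$ and the bits already produced. This takes a constant number of arithmetic operations.

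Note that an input $p_j\in\{0,1\}$ is copied to the output and has no effect on the other bits.

**Lemma 1** *Let $\Phi$ be supermodular, and let $\widehat\Phi(x)$ be its expectation on a rounding of $x$. For every $0\le J\le M$,*

$$\mathbf E\,\Phi(T)\ \le\ \mathbf E\,\widehat\Phi(x^{(J)},p_{J+1},\dots,p_M).$$

*In particular, replacing the sampler by independent bits with means $p_j$ cannot decrease $\mathbf E\,\Phi$.*

**Proof :** The function $\widehat\Phi$ is multilinear with nonnegative mixed second derivatives. It is therefore concave along any line on which one coordinate increases and one other decreases. By Jensen's inequality, the right side is nonincreasing in $J$. At $J=M$ it equals the left side. The last statement is the case $J=0$. □

**Lemma 2** *For every $0\le J\le M$,*

$$\mathbf E\Big(1-\sum_j r_jT_j\Big)_+\ \le\ \varphi\Big(\sum_{j\le J}r_jp_j\Big)\prod_{j>J}(1-r_jp_j).$$

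**Proof :** The function inside the expectation is supermodular. By Lemma 1, it suffices to fix $x^{(J)}$ and prove the bound for a rounding of $(x^{(J)},p_{J+1},\dots,p_M)$.

Let $s$ be the sum of $r_j$ over the coordinates of $x^{(J)}$ equal to 1. Let $u=r_ax_a$ if there is a fractional coordinate $a$, and $u=0$ otherwise. Pivotal steps preserve the weighted sum, so $s+u=\sum_{j\le J}r_jp_j$.

For $x,r\in[0,1]$ we have $(x-r)_+\le x(1-r)$. Applying this repeatedly and using independence bounds the expectation by

$$(1-s)_+(1-u)\prod_{j>J}(1-r_jp_j).$$

Finally, $(1-s)_+(1-u)\le\varphi(s+u)$ by the inequality of arithmetic and geometric means. □

## 4 Rounding with a Cascade of Samplers

Suppose each query $j$ comes with *shares* $t_{ij}\ge0$ that do not depend on the random choices of this section. We assume that $\sum_it_{ij}\le1$, and that $t_{ij}=0$ when $c_{ij}=0$. Any unused share goes to a dummy bidder $0$ with $r_{0j}=1$, so that the shares sum to 1. Queries won by the dummy are discarded.

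**Algorithm 1**

At the start, each bidder $i$, including the dummy, draws a *key* $\theta_i$ uniformly from $[0,1]$ and a *clock* $\xi_i$ from the exponential distribution with mean 1. Each bidder has its own sampler. All these sources of randomness are independent. When query $j$ arrives:

1. Among the bidders with positive share, the one minimizing $\xi_i/t_{ij}$ is the *fallback*.
2. List the other bidders with positive share in decreasing order of key, and put the fallback last. Let $y_{ij}$ be the total share of $i$ and the bidders after it, and let $\pi_{ij}=t_{ij}/y_{ij}$.
3. Pass the query down the list. When it reaches a bidder $i$ other than the fallback, feed $(r_{ij},\pi_{ij})$ to its sampler. If the answer is 1, award the query to $i$ and stop. If the query reaches the fallback, award it to the fallback.
4. Feed $(r_{ij},0)$ to every sampler that was not consulted.

For the rest of this section we fix a real bidder $i$ and omit its index where possible. Let $U$ be the fraction of its budget that is unspent at the end. Put $\delta_j=r_jt_j$, and

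$$Y_k=\sum_{j\le k}\delta_j,\qquad P_k=\prod_{j\le k}(1-\delta_j),\qquad A_k=\sum_{j\le k}\delta_j^2(1-\delta_j).\tag{1}$$

Queries with $t_j=0$ contribute nothing to the sums below.

**Lemma 3** *Fix all keys and clocks. For every $0\le J\le M$,*

$$\mathbf E\,U\ \le\ \Big[\Big(1-\frac{Y_J}2\Big)^2+\frac14\sum_{j\le J}\delta_j^2\Big(\frac1{y_j}-1\Big)\Big]\prod_{j>J}(1-\delta_j).$$

**Proof :** Say that one bidder is *above* another if its key is larger. The input to the sampler of bidder $k$ is determined by the samplers above $k$, since queries won as the fallback do not enter a sampler.

To *replace* $k$ is to substitute for its sampler independent coins with success probabilities $\pi_{kj}$, one for each query. The bidder then accepts a query that reaches it if the coin succeeds. We make replacements in increasing order of key. When replacing $k$, we condition on the randomness of all bidders above $k$ and on all coins already introduced. This fixes the input of $k$. Let $T_{kj}$ denote its output.

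*Bidders below $i$.* Under the conditioning, the queries that $i$ accepts through its sampler are fixed. The indicator that $i$ wins query $j$ as the fallback has the form $\sigma_j(1-T_{kj})$, with $\sigma_j\in\{0,1\}$ fixed. So $U$ is supermodular in the output of $k$. By Lemma 1, replacing $k$ cannot decrease $\mathbf E\,U$.

*Bidder $i$.* Suppose all bidders below $i$ have been replaced. Let $O_j$ indicate that query $j$ reaches $i$. The vector $O$ is determined by the samplers above $i$ and the coins below it, so it is independent of the randomness in the sampler of $i$.

When $i$ is the fallback, $\pi_j=1$, and a sampler simply copies integral inputs. Hence, given $O$, the vector of all wins of $i$ is distributed as the output of a sampler on input $(r_j,\pi_jO_j)_j$. Lemma 2 gives $\mathbf E\,U\le\mathbf E\,\Psi(O)$, where

$$\Psi(O)=\varphi\Big(\sum_{j\le J}r_j\pi_jO_j\Big)\prod_{j>J}(1-r_j\pi_jO_j).$$

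This function is supermodular.

*Bidders above $i$.* Under the conditioning for such a bidder $k$, each $O_j$ has the form $\sigma_j(1-T_{kj})$. By Lemma 1, replacing $k$ cannot decrease $\mathbf E\,\Psi(O)$.

After all the replacements, the $O_j$ are independent. The probability that $O_j=1$ is the product of $1-\pi_{kj}$ over the bidders listed before $i$, which telescopes to $y_j$. Thus $r_j\pi_jO_j$ has mean $\delta_j$ and variance $\delta_j^2(1/y_j-1)$. The lemma follows from $\varphi(m)\le(1-m/2)^2$. □

The variance term tends to be large when the key or the clock of $i$ is small. In those cases we will use Lemma 3 with $J=0$.

**Definition:** Let $a=\ln(10/9)$. Let $\mathcal G$ be the event that $\theta_i\ge1/9$ and $\xi_i\ge a$. It has probability $\frac89\cdot\frac9{10}=\frac45$.

**Lemma 4** *For a query in which bidder $i$ has share $t>0$, let $y$ be the total share of $i$ and the bidders after it. Then*

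$$\mathbf E\Big[\mathbf 1_{\mathcal G}\Big(\frac1y-1\Big)\Big]\ \le\ \frac65(1-t).$$

**Proof :** If $t=1$ then $y=1$, so assume $t<1$. Let $k$ range over the other bidders with positive shares $t_k$. Let $\tau=\min_k\xi_k/t_k$, attained at $K$. Then $\tau$ is exponential with rate $1-t$. The index $K$ is independent of $\tau$, and $\Pr[K=k]=t_k/(1-t)$. Bidder $i$ is the fallback when $\xi_i<t\tau$, and

$$\Pr[a\le\xi_i<t\tau]=\int_a^\infty e^{-x}e^{-x(1-t)/t}\,dx=t\,\eta(t),\qquad\text{where }\eta(t)=e^{-a/t}.$$

In that case $y=t$.

With probability $0.9-t\eta(t)$, we have $\xi_i\ge a$ and the fallback is $K$. This event is independent of $K$ and of the keys. Condition on it and on $\theta_i=\theta$. Let $S=\sum_kt_k\mathbf 1[\theta_k<\theta]$, and let $S_{-k}$ be the same sum without the term $k$. Then $y=t+t_K+S_{-K}$, so

$$\mathbf E\frac1y=\sum_k\frac{t_k}{1-t}\,\mathbf E\frac1{t+t_k+S_{-k}}=\frac1{\theta(1-t)}\,\mathbf E\frac S{t+S}\ \le\ \frac1{t+\theta(1-t)}.$$

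The second equality follows by expanding the numerator $S$. The inequality is Jensen's, with $\mathbf E S=\theta(1-t)$.

Integrating over $\theta\in[1/9,1]$ and adding the two cases bounds the expectation in the lemma by $(1-t)g(t)$, where

$$g(t)=0.9\,\Lambda(t)+\eta(t)h(t),$$

$$\Lambda(t)=\int_{1/9}^1\frac{(1-\theta)\,d\theta}{\theta+t(1-\theta)}=\frac{\ln\frac9{1+8t}-\frac89(1-t)}{(1-t)^2},$$

$$h(t)=\frac89-t\Lambda(t)=\int_{1/9}^1\frac{\theta\,d\theta}{\theta+t(1-\theta)}.$$

It remains to show that $g\le1.2$. Set $\eta(0)=0$. In the following table, $\Lambda$ is rounded to four places and $g$ is rounded up.

| $t$ | 0 | .04 | .08 | .12 | .16 | .20 | .24 | .28 | .32 | .36 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\Lambda$ | 1.3083 | 1.1570 | 1.0453 | .9582 | .8877 | .8291 | .7792 | .7362 | .6986 | .6653 |
| $g$ | 1.178 | 1.102 | 1.157 | 1.185 | 1.186 | 1.174 | 1.154 | 1.132 | 1.108 | 1.084 |

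The integral formulas show that $\Lambda$ and $h$ are convex and decreasing, that $0\le h\le8/9$, and that $|h'|\le\Lambda(0)<1.31$. With $x=a/t$,

$$0\le\eta'=\frac{x^2e^{-x}}a<5.14,\qquad \eta''=\frac{x^3(x-2)e^{-x}}{a^2}>-38,$$

the extreme values being at $x=2$ and $x=3-\sqrt3$ respectively. Hence $g''\ge\eta''h+2\eta'h'>-50$. Between consecutive table points, $g$ therefore exceeds its chord by at most $50(0.04)^2/8=0.01$. This gives $g<1.2$ on $[0,0.36]$.

For $t\ge0.36$, we use $\eta\le0.9$ to get

$$g(t)\le0.8+0.9(1-t)\Lambda(t)\le0.8+0.9\cdot0.64\cdot0.666<1.2.\qquad\square$$

We can now express the rounding guarantee in terms of the numbers $\delta_j$ alone. Define

$$Q_k=\frac{P_k+(2-Y_k)^2}5+\frac3{10}A_k,\qquad R_0=1,\qquad R_k=\min\{Q_k,\ (1-\delta_k)R_{k-1}\}.\tag{2}$$

**Lemma 5** *Under Algorithm 1, $\mathbf E\,U\le R_M$.*

**Proof :** Fix $J$. Apply Lemma 3 with this $J$ on $\mathcal G$, and with $J=0$ on its complement. By Lemma 4 and $t_j\ge\delta_j$,

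$$\mathbf E\,U\le\Big[\frac15P_J+\frac45\Big(1-\frac{Y_J}2\Big)^2+\frac14\cdot\frac65A_J\Big]\prod_{j>J}(1-\delta_j)=Q_J\prod_{j>J}(1-\delta_j).$$

Since $Q_0=1$, the minimum of the right side over $J$ is $R_M$. □

## 5 From a Factor-Revealing Inequality to the Tradeoff Function

The competitive ratio comes from the following inequality about the recurrences (1) and (2). Once it is proved, the tradeoff function can be read off from $R$.

**Lemma 6** *For every finite sequence $\delta_1,\delta_2,\ldots\in[0,1)$,*

$$Z:=\sum_kP_{k-1}\delta_kR_k\ \le\ 0.4544 .$$

**Proof :** Let $\rho=0.16$ and $\lambda=53/32$, so that $2\rho\lambda=3\rho+1/20$. All terms of $Z$ are nonnegative, so we may extend the sequence until $P_k<\rho$. We must show that $\Gamma:=10(1/2-Z)\ge0.456$.

*A bound for each index.* Define

$$H_k=P_k\Big[\frac{P_k}{10}+\frac{1+(1-Y_k)^2}5+\frac3{10}A_k\Big],\qquad W_k=\sum_{j\le k}P_{j-1}\delta_j^2(P_{j-1}-1+3\delta_j).$$

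Then $H_0=1/2$, and direct expansion gives

$$H_{j-1}-H_j=P_{j-1}\delta_jQ_j+\frac{W_j-W_{j-1}}{10}.$$

Since $R_j\le Q_j$, the first $k$ terms of $Z$ sum to at most $1/2-H_k-W_k/10$.

For $j>k$ we have $R_j\le Q_kP_j/P_k$, and

$$2P_{j-1}\delta_jP_j=P_{j-1}^2-P_j^2-P_{j-1}^2\delta_j^2 .$$

So the remaining terms sum to at most $Q_kP_k(1-\delta_{k+1}^2)/2$, where we take $\delta_{k+1}=0$ at the end of the sequence.

Now $H_k-Q_kP_k/2=P_k(Y_k^2+\frac32A_k)/10$. Also $Q_k\ge P_k/5$ and $Y_k^2\ge2\lambda Y_k-\lambda^2$. Putting $L_k=2\lambda Y_k-\lambda^2+\frac32A_k$, we obtain, for every $k$,

$$\Gamma\ \ge\ P_kL_k+W_k+P_k^2\delta_{k+1}^2.\tag{3}$$

Let $J$ be the index with $P_J\ge\rho>P_{J+1}$.

*The steps up to $J$.* We claim that

$$\rho L_J+W_J\ \ge\ -\rho\lambda^2+3\rho\ln\frac1{P_J}+\frac{1-P_J}{20}.\tag{4}$$

The two sides agree at index 0, so we compare their increments. Consider a step $k\le J$, and write $P=P_{k-1}$ and $\delta=\delta_k$. Then $P(1-\delta)\ge\rho$. The left side increases by

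$$\delta\Big[3\rho+\frac1{20}+\frac32\rho\delta(1-\delta)+P\delta(P-1+3\delta)\Big].$$

Since $-\ln(1-\delta)\le\delta+\delta^2/2+\delta^3/(3(1-\delta))$ and $\rho/(1-\delta)\le P$, the right side increases by at most

$$\delta\Big[3\rho+\frac32\rho\delta+P\delta^2+\frac P{20}\Big].$$

So it suffices to prove

$$(1-P)\Big(\frac1{20}-P\delta\Big)+(2P-0.24)\,\delta^2\ \ge\ 0.\tag{5}$$

Note that $2P-0.24>0$. If $P\le0.21$, then $P\delta\le P-\rho\le1/20$, and (5) holds.

If $P\ge0.21$, view the left side of (5) as a quadratic in $\delta$. Its discriminant is nonpositive provided $P^2(1-P)\le0.4P-0.048$. This holds at $P=0.21$, where it reads $0.034839\le0.036$. It holds for all larger $P$ because the derivative of $P^2(1-P)$ is at most $1/3$. This proves (4).

*The step that crosses $\rho$.* Write $P=P_J=\rho(1+v)$ with $v\ge0$, and $\delta=\delta_{J+1}$. Let $w=\rho v/(P\delta)\in[0,1)$, so that $(1-w)P_J+wP_{J+1}=\rho$. Add $1-w$ times (3) at $J$ to $w$ times (3) at $J+1$, dropping the last term of the latter. This gives

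$$\Gamma\ \ge\ \rho L_J+W_J+P^2\delta^2+\rho v\Big[2\lambda(1-\delta)+\frac\delta2+\frac32\delta^3\Big].$$

Using (4) and $P^2\ge4\rho^2v$, we get

$$\Gamma\ \ge\ -\rho\lambda^2+3\rho\ln\frac1\rho+\frac{1-\rho}{20}+\rho\big[\kappa v-3\ln(1+v)\big],$$

where $\kappa=3.2625-2.8125\,\delta+0.64\,\delta^2+1.5\,\delta^3$.

From $\delta(\delta-2/3)^2\ge0$ we have $1.5\,\delta^3\ge2\delta^2-2\delta/3$. Therefore

$$\kappa\ \ge\ 3.2625-3.48\,\delta+2.64\,\delta^2\ \ge\ 3.2625-\frac{3.48^2}{10.56}\ >\ 2.11 .$$

The minimum of $2.11v-3\ln(1+v)$ is $0.89-3\ln(3/2.11)>-0.166$. Hence

$$\Gamma\ \ge\ -0.43891+0.87963+0.042-0.02656\ >\ 0.456.\qquad\square$$

Let $\gamma=6/11$. For a sequence $\delta_1,\delta_2,\ldots\in[0,1)$, define the *tradeoff values* by

$$\psi_0=\gamma,\qquad(1-\delta_k)\,\psi_k=\psi_{k-1}-(R_{k-1}-R_k).\tag{6}$$

**Lemma 7** *For every such sequence, the values $\psi_k$ are nonincreasing, $R_k-\psi_k>10^{-4}$, and*

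$$\gamma-\psi_k+\sum_{j\le k}\delta_j\psi_j=1-R_k.\tag{7}$$

**Proof :** Summing (6) gives (7). By (6) we also have

$$(1-\delta_k)(R_k-\psi_k)=R_{k-1}-\psi_{k-1}-\delta_kR_k .$$

Multiplying by $P_{k-1}$, summing, and applying Lemma 6 gives

$$P_k(R_k-\psi_k)=\frac5{11}-\sum_{j\le k}P_{j-1}\delta_jR_j>10^{-4}.$$

As $0<P_k\le1$, we get $R_k-\psi_k>10^{-4}$. Finally, $R_k\le(1-\delta_k)R_{k-1}$, so

$$(1-\delta_k)\psi_k\ \le\ \psi_{k-1}-\delta_kR_{k-1}\ \le\ (1-\delta_k)\psi_{k-1}.\tag{8}$$

Thus the values are nonincreasing. □

We now define the shares. Each real bidder $i$ maintains the quantities (1), (2) and (6) for its own sequence $\delta_{ij}=r_{ij}t_{ij}$. The algorithm will keep $\delta_{ij}<1$ and $\psi_{ij}\ge0$.

When query $j$ arrives, let $\psi_{ij}(\delta)$ be the value that $\psi_{ij}$ would take if $\delta_{ij}=\delta$. This function is continuous on $[0,1)$ and equals $\psi_{i,j-1}\ge0$ at $\delta=0$. By (8) it has a first zero $\bar\delta_{ij}$, and

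$$\bar\delta_{ij}\le\psi_{i,j-1}/R_{i,j-1}\le1-10^{-4}.$$

**Algorithm 2**

When query $j$ arrives, choose shares for the bidders with positive bids, by any deterministic rule, that maximize

$$\sum_i\int_0^{t_{ij}}c_{ij}\,\psi_{ij}(r_{ij}t)\,dt\qquad\text{subject to}\qquad t_{ij}\ge0,\quad r_{ij}t_{ij}\le\bar\delta_{ij},\quad\sum_it_{ij}\le1.$$

Pass these shares to Algorithm 1.

The maximum exists by compactness. The shares depend only on the input, as Section 4 requires.

**Theorem 8** *For arbitrary bids and budgets, Algorithm 2 with the rounding of Algorithm 1 is $6/11$-competitive against an oblivious adversary. This holds even against the best fractional allocation.*

**Proof :** Let $\beta_j=\max_ic_{ij}\psi_{ij}$, using the tradeoff values after query $j$. Suppose $\beta_j>0$. A bidder attaining the maximum has $\delta_{ij}<\bar\delta_{ij}$, so it has room for a larger share. By optimality, the shares of the real bidders sum to 1, and every bidder with positive share attains the maximum. Whether or not $\beta_j>0$, we therefore have

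$$\beta_j=\sum_it_{ij}c_{ij}\psi_{ij}=\sum_ib_i\delta_{ij}\psi_{ij}.$$

Let $\alpha_i=b_i(\gamma-\psi_{iM})$. By Lemma 5 and (7),

$$\mathbf E[\mathrm{ALG}]\ \ge\ \sum_ib_i(1-R_{iM})=\sum_i\alpha_i+\sum_j\beta_j .$$

Now take any $x_{ij}\ge0$ with $\sum_ix_{ij}\le1$ for all $j$. We have $0\le\psi_{iM}\le\psi_{ij}\le\gamma$, so

$$\gamma\min\Big\{b_i,\sum_jc_{ij}x_{ij}\Big\}\ \le\ (\gamma-\psi_{iM})b_i+\psi_{iM}\sum_jc_{ij}x_{ij}\ \le\ \alpha_i+\sum_jx_{ij}\beta_j .$$

Summing over $i$ proves the theorem. □

## 6 Towards an Implementation

**Late arrivals.** The algorithm does not need to know $M$ or $N$. A bidder who enters late draws its key and clock on entry, and is treated as having bid zero until then.

**Running time.** Once the keys are sorted, Algorithm 1 takes $O(N)$ arithmetic operations per query. The maximization in Algorithm 2 can be discretized with an arbitrarily small loss, as follows.

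Let $1/\varepsilon$ be an integer. Put $G_i(t)=c_{ij}\psi_{ij}(\min\{r_{ij}t,\bar\delta_{ij}\})$, and $G_0=0$ for the dummy. Among shares that are multiples of $\varepsilon$ and sum to 1, maximize $\sum_i\sum_{l=1}^{t_i/\varepsilon}G_i(l\varepsilon)$. Dynamic programming does this in $O(N/\varepsilon^2)$ operations. Then move to the dummy any share in excess of $\bar\delta_{ij}/r_{ij}$, and any share of a bidder with zero bid.

Each function $\psi_{ij}(\cdot)$ is Lipschitz on $[0,\bar\delta_{ij}]$ with an absolute constant. Indeed, $1-\bar\delta_{ij}\ge10^{-4}$, and $Q_j$ affects $R_j$ only where $Q_j\le1$, which bounds $|2-Y_j|$. Moving $\varepsilon$ of share away from the holder with the least $G_i(t_i)$ cannot improve the objective. Hence $\beta_j:=\sum_it_iG_i(t_i)$ satisfies $\beta_j\ge c_{ij}(\psi_{ij}-O(\varepsilon))_+$ for every $i$. The proof of Theorem 8 now gives the ratio $6/11-O(\varepsilon)$.

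## 7 Discussion

The optimal ratio for arbitrary bids remains open. It is at least $6/11$ and, by [15], strictly less than $1-1/e$. When all bids are small, the algorithm of [13] remains the better choice.

We chose our constants to keep the proof short, and tuning them cannot close this gap. Even if Lemma 5 held with $R_k=\varphi(Y_k)$, the sum in Lemma 6 would approach $\int_0^2e^{-y}\varphi(y)\,dy=(1-e^{-2})/2$ on long sequences of small steps. Our argument would then stop at $(1+e^{-2})/2\approx0.568$.

The reason is that Lemma 2 is tight when half of the load comes from tiny bids and half from bids equal to the budget. To do better on such inputs, it seems necessary to steer the small bids towards those outcomes in which the bidder wins no large bid. Can this be done without harming the bidders further down the cascade?
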